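\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal K}
\newcommand{\Ph}{\hat{\mathcal P}}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\bf Convergence threshold, rate and near-optimal parameters of an
inexact block LU iteration for double saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.}
The two-parameter block LU iteration of Aslani, Kalyani and Salkuyeh converges
for $\alpha>\frac12$ when its three pivot blocks are exact. We replace all three
by symmetric positive definite approximations, scaled to dominate the pivots,
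with relative condition numbers $\kappa_A,\kappa_S,\kappa_Q$. We give a necessary
and sufficient condition for convergence. For every pair $(\alpha,\beta)$ that
guarantees convergence, we determine the distance of the worst-case convergence
factor from one up to an absolute constant. The largest distance has order
$1/\max\{\kappa_A,\kappa_S,\sqrt{\kappa_A\kappa_S\kappa_Q}\}$, and this order is
attained by $\beta=1$ and an explicit $\alpha$. This choice is asymptotically
optimal, constant included, when each condition number is negligible compared
with the product of the other two. For $\beta=1$ and $\alpha\ge1$ we also prove
a dimension-independent error bound in a weighted norm. It allows a nonsymmetric
or nonlinear leading block under a contraction condition, and gives a GMRES bound
in the linear case.

\smallskip
\noindent{\it Keywords}: double saddle point, inexact block LU factorization,
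convergence factor, parameter selection, GMRES.\\
\mbox{}\hrulefill

\section{Introduction}

Mixed finite element discretizations and constrained least squares problems often
lead to double saddle point systems
\begin{equation}\label{sys}
\K\mathbf x\equiv
\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b .
\end{equation}
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and
$B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank.
The Schur complements $S=BA^{-1}B^\top$ and $Q=CS^{-1}C^\top$ are then SPD, so
$\K$ is nonsingular. In large problems, solving with $A$, $S$ and $Q$ is too
expensive, and approximations are used.

For two-by-two saddle point systems, approximate block factorizations are well
understood; see Bank, Welfert and Yserentant \cite{BWY}, Zulehner \cite{Z} and
Notay \cite{No}. The corresponding iteration is known in optimization as the
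Loris--Verhoeven or PAPC method; see \cite{SCKR} for its linear rate. Bai,
Parlett and Wang \cite{BPW} showed that, with exact solves for $A$, relaxation
parameters reduce the dependence on the condition number of the preconditioned
Schur complement to its square root.

For three-by-three systems, much of the work on inexact preconditioners concerns
eigenvalue enclosures. Bradley and Greif \cite{BG} treated block diagonal
preconditioners, Balani Bakrani et al.\ \cite{BBMH} and Liang and Huang \cite{LH}
block triangular ones, and Bergamaschi et al.\ \cite{BMPP} an SPD block
preconditioner. Song and Huang \cite{SH} bounded the real and imaginary parts of
the eigenvalues for eight inexact block factorizations.

Aslani, Kalyani and Salkuyeh \cite{AKS} recently introduced the preconditioner
\begin{equation}\label{prec}
\Ph=\begin{pmatrix}I&0&0\\-\frac1\beta B\hat A^{-1}&I&0\\
0&\frac1\alpha C\hat S^{-1}&I\end{pmatrix}
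\begin{pmatrix}\hat A&B^\top&0\\0&\alpha\hat S&-C^\top\\
0&0&\frac1\alpha\hat Q\end{pmatrix},\qquad \alpha,\beta>0,
\end{equation}
with SPD matrices $\hat A,\hat S,\hat Q$. Up to signs and scaling, the case
$\beta=1$ is one of the factorizations in \cite{SH}. For the exact blocks
$(\hat A,\hat S,\hat Q)=(A,S,Q)$, they proved that the associated stationary
iteration converges if $\alpha>\frac12$, and that the spectrum of $\Ph^{-1}\K$
lies in $\{1,1/\alpha\}$ \cite[Theorems 1 and 2]{AKS}. For three inexact blocks,
their bounds on $|\lambda-1|$ contain the eigenvalue $\lambda$ itself and its
eigenvector \cite[Theorem 4]{AKS}. They left the determination of optimal or
near-optimal parameters open.

In this paper we extend their convergence theorem to inexact blocks, determine
the rate, and answer the parameter question for the stationary iteration in the
worst-case sense. We assume that, for some $\gamma,\sigma,\tau\in(0,1]$,
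\begin{equation}\label{H}
\gamma\hat A\preceq A\preceq\hat A,\qquad
\sigma\hat S\preceq B\hat A^{-1}B^\top\preceq\hat S,\qquad
\tau\hat Q\preceq C\hat S^{-1}C^\top\preceq\hat Q .
\end{equation}
This fixes a scaling and requires no accuracy. Any three SPD matrices satisfy
\eqref{H} after they are multiplied, in turn, by suitable constants. One can then
take $\kappa_A=1/\gamma$, $\kappa_S=1/\sigma$ and $\kappa_Q=1/\tau$ to be the
three relative condition numbers. Exact blocks correspond to
$\gamma=\sigma=\tau=1$.

The parameter $\alpha$ changes the order of the convergence rate. For instance,
let $\kappa_A=\kappa_S=\kappa_Q=\kappa\to\infty$. If $\alpha$ stays bounded, the
worst-case convergence factor is at least $1-O(\kappa^{-2})$, whatever $\beta$
is. The choice $\alpha=\sqrt\kappa$, $\beta=1$ gives $1-(1+o(1))\kappa^{-3/2}$ at
the same cost per step, and no other pair does asymptotically better.

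Section \ref{s2} contains the convergence criterion. Section \ref{s3} gives
two-sided spectral bounds, and Section \ref{s4} uses them to select the
parameters. Error and GMRES estimates are proved in Section \ref{s5}, and
Section \ref{s6} lists the remaining questions.

We write $X\preceq Y$ if $Y-X$ is symmetric positive semidefinite (SPSD), and
$X\prec Y$ if it is SPD. The spectral radius is $\rho(\cdot)$, the Euclidean norm
is $\|\cdot\|$, and $\|v\|_X^2=v^*Xv$ for SPSD $X$. The column vector with blocks
$x,y,z$ is written $(x;y;z)$. Throughout, $\theta=1/\beta$.

\section{The inexact iterative method and its convergence}\label{s2}

The preconditioner \eqref{prec} defines the iteration
\begin{equation}\label{it}
\mathbf x^{(k+1)}=\mathbf x^{(k)}+\Ph^{-1}(\mathbf b-\K\mathbf x^{(k)}),
\qquad k=0,1,\dots,
\end{equation}
with iteration matrix $\G=I-\Ph^{-1}\K$. Put
$\D=\diag(\hat A,\alpha\hat S,\alpha^{-1}\hat Q)$ and
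\[
\bar A=\hat A^{-1/2}A\hat A^{-1/2},\qquad
\bar B=(\alpha\hat S)^{-1/2}B\hat A^{-1/2},\qquad
\bar C=\hat Q^{-1/2}C\hat S^{-1/2},
\]
\[
D_1=I-\bar A,\qquad D_2=I-\bar B\bar B^\top,\qquad D_3=I-\bar C\bar C^\top .
\]
Multiplying $\K$ and $\Ph$ by $\D^{-1/2}$ on both sides gives
\begin{equation}\label{bar}
\bar\K=\begin{pmatrix}\bar A&\bar B^\top&0\\-\bar B&0&-\bar C^\top\\
0&\bar C&0\end{pmatrix},\qquad
\bar{\mathcal P}=\begin{pmatrix}I&\bar B^\top&0\\
-\theta\bar B&I-\theta\bar B\bar B^\top&-\bar C^\top\\
0&\bar C&D_3\end{pmatrix}.
\end{equation}
By \eqref{H}, the eigenvalues $a_1,\dots,a_n$ of $D_1$ lie in $[0,1-\gamma]$, and
\[
\frac\sigma\alpha I\preceq\bar B\bar B^\top\preceq\frac1\alpha I,\qquad
\tau I\preceq\bar C\bar C^\top\preceq I .
\]
We first eliminate the leading block from the eigenvalue problem.

\begin{proposition}\label{red}
Assume \eqref{H}. For $\mu\in\mathbb C\setminus([0,1-\gamma]\cup\{1\})$ put
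\[
\lambda=1-\mu,\qquad \xi=\frac\mu\lambda,\qquad
\varphi_\mu(a)=\frac{\xi-\theta a}{\mu-a},\qquad
M_\mu=\bar B\varphi_\mu(D_1)\bar B^\top .
\]
Then $\mu$ is an eigenvalue of $\G$ if and only if the system
\begin{equation}\label{yz}
(M_\mu-I)y=\xi\bar C^\top z,\qquad \xi\bar Cy=D_3z
\end{equation}
has a solution with $y\ne0$. In that case there are $c,p_1,\dots,p_n\ge0$ such that
\begin{equation}\label{sc}
1+c\xi^2=\sum_jp_j\varphi_\mu(a_j),\qquad
\frac\sigma\alpha\le\sum_jp_j\le\frac1\alpha .
\end{equation}
If, in addition, $\mu$ is not real and $|\mu|^2>1-\gamma$, then $\re\xi>0$.
\end{proposition}

\begin{proof}
For $v=(x;y;z)$, the equation $\bar\K v=\lambda\bar{\mathcal P}v$ reads
\begin{align*}
(\mu I-D_1)x&=-\mu\bar B^\top y,\\
-(1-\theta\lambda)\bar Bx-\lambda(I-\theta\bar B\bar B^\top)y&=\mu\bar C^\top z,\\
\mu\bar Cy&=\lambda D_3z .
\end{align*}
If $y=0$, then $x=0$ and $z=0$. Solving the first equation for $x$ and using
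$(1-\theta\lambda)\mu/(\mu-a)+\theta\lambda=\lambda\varphi_\mu(a)$ turns the other
two into \eqref{yz}.

Normalize $\|y\|=1$, and let $p_j$ be the squared moduli of the coordinates of
$\bar B^\top y$ in an orthonormal eigenbasis of $D_1$. By \eqref{yz},
\[
y^*M_\mu y-1=\xi(\bar Cy)^*z=\xi^2\,\frac{z^*D_3z}{|\xi|^2},
\]
which gives \eqref{sc}. Finally, $\im\xi=\im\mu/|\lambda|^2$ and
\begin{equation}\label{phi}
\varphi_\mu(a)=\frac1{1+a-\mu-a/\mu}-\frac{\theta a}{\mu-a}.
\end{equation}
For nonreal $\mu$, the imaginary part of \eqref{sc}, divided by $\im\xi$, is therefore
\[
2c\re\xi=\sum_jp_j\frac{|\mu|^2-a_j+\theta a_j|\lambda|^2}{|\mu-a_j|^2}.
\]
The right-hand side is positive when $|\mu|^2>1-\gamma$.
\end{proof}

The following family of small problems will show that our results are sharp.

\begin{example}\label{ex}
For $g\in[\gamma,1]$ and $d\in[\sigma,1]$, let $\hat A,\hat S,\hat Q$ be identity
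matrices and
\[
A=\diag(\gamma,g,\gamma),\qquad
B=\begin{pmatrix}0&\sqrt d&0\\0&0&1\end{pmatrix},\qquad
C=\begin{pmatrix}0&\sqrt\tau\end{pmatrix}.
\]
Then \eqref{H} holds, and \eqref{bar} decouples into systems of orders one, two and
three. Expanding their determinants shows that $\Ph^{-1}\K$ has the characteristic
polynomial $(\lambda-\gamma)q_{g,d}(\lambda)\chi(\lambda)$, where
\begin{align*}
q_{g,d}(\lambda)&=\lambda^2-\Big(g+\frac d\alpha\big(1+\theta(1-g)\big)\Big)\lambda
+\frac d\alpha,\\
\chi(\lambda)&=(1-\tau)\lambda\,q_{\gamma,1}(\lambda)
+\tau(\lambda-\gamma)(\lambda-1)^2 .
\end{align*}
\end{example}

The function $\varphi_{-1}(a)=(\frac12+\theta a)/(1+a)=\theta+(\frac12-\theta)/(1+a)$
is monotone. Its maximum over $[0,1-\gamma]$ is
\begin{equation}\label{a0}
\alpha_0=\max\Big\{\frac12,\ \frac{\beta+2(1-\gamma)}{2\beta(2-\gamma)}\Big\}.
\end{equation}

\begin{theorem}\label{t1}
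Assume \eqref{H}, let $\alpha,\beta>0$, and define
\begin{align*}
W&=\hat S^{-1}-\hat S^{-1}C^\top(4\hat Q-3C\hat S^{-1}C^\top)^{-1}C\hat S^{-1},\\
H&=B\Big(\frac1\beta\hat A^{-1}+\Big(\frac12-\frac1\beta\Big)(2\hat A-A)^{-1}\Big)B^\top .
\end{align*}
The iteration \eqref{it} converges for every initial vector if and only if
$\alpha>\rho(WH)$. Moreover $\rho(WH)\le\alpha_0$, with equality for some problem
satisfying \eqref{H}. Hence the iteration converges for all such problems if and only
if $\alpha>\alpha_0$.
\end{theorem}

\begin{proof}
Let $\mu$ be an eigenvalue of $\G$ with $|\mu|\ge1$. Since $\K$ is nonsingular,
$\mu\ne1$. We have $\re\xi=(\re\mu-|\mu|^2)/|\lambda|^2\le0$, so $\mu$ is real by
Proposition \ref{red}. If $\mu>1$, then all $\varphi_\mu(a_j)$ are negative, which
contradicts \eqref{sc}. Thus only the values $\mu=-r$ with $r\ge1$ have to be examined.

For these, $\xi=-r/(1+r)$. Substituting $y=M_{-r}y-\xi\bar C^\top z$ in the second
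equation of \eqref{yz} shows that \eqref{yz} is equivalent to
\[
z=\xi(D_3+\xi^2\bar C\bar C^\top)^{-1}\bar CM_{-r}y,\qquad y=W_rM_{-r}y,
\]
where $W_r=I-\xi^2\bar C^\top(D_3+\xi^2\bar C\bar C^\top)^{-1}\bar C$. So $-r$ is an
eigenvalue of $\G$ exactly when $1$ is an eigenvalue of $W_rM_{-r}$.

The matrix $W_r$ is the identity on the null space of $\bar C$. On a right singular
vector of $\bar C$ with singular value $\sqrt t\in(0,1]$, it has the eigenvalue
$(1-t)/(1-t+\xi^2t)$. Hence $0\preceq W_r\preceq I$, and $W_r$ is nonincreasing in $r$.
By \eqref{phi},
\[
\varphi_{-r}(a)=\frac1{1+a+r+a/r}+\frac{\theta a}{r+a},
\]
so $M_{-r}$ is SPD and decreases to zero on $[1,\infty)$. A product of two SPSD matrices
has nonnegative eigenvalues, and the largest one is monotone in each factor. Therefore
$\rho(W_rM_{-r})$ is an eigenvalue of $W_rM_{-r}$ that is continuous and nonincreasing
in $r\ge1$ and tends to zero. It follows that $\G$ has an eigenvalue in $(-\infty,-1]$
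if and only if $\rho(W_1M_{-1})\ge1$. Since
\[
W_1=\hat S^{1/2}W\hat S^{1/2},\qquad M_{-1}=\alpha^{-1}\hat S^{-1/2}H\hat S^{-1/2},
\]
we have $\rho(W_1M_{-1})=\rho(WH)/\alpha$, and the criterion follows.

The inequalities $W_1\preceq I$ and $M_{-1}\preceq(\alpha_0/\alpha)I$ give
$\rho(WH)\le\alpha_0$. In Example \ref{ex} with $d=1$, the matrix $WH$ is diagonal with
first entry $\varphi_{-1}(1-g)$. This equals $\alpha_0$ for $g=1$ or for $g=\gamma$.
\end{proof}

For exact blocks, $H=S/2$ and $WS$ is a projector onto the null space of $C$. The
threshold is then $\frac12$ if $l<m$ and $0$ if $l=m$, which contains
\cite[Theorem 1]{AKS}. For $\gamma<1$, formula \eqref{a0} shows that the condition
$\alpha>\frac12$ remains sufficient for all problems satisfying \eqref{H} precisely when
$\beta\ge2$.

\section{Spectral bounds for the preconditioned matrix}\label{s3}

Let $\rho_*(\alpha,\beta)$ be the supremum of $\rho(\G)$ over all problems, of any size,
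that satisfy \eqref{H} with given $\gamma,\sigma,\tau$. It is the radius of the smallest
closed disc centered at $1$ that contains the spectrum of $\Ph^{-1}\K$ for all these
problems. By Theorem \ref{t1}, $\rho_*\ge1$ if $\alpha\le\alpha_0$. The next theorem
covers all other parameters. Put
\[
\eps=\min\Big\{\gamma,\ \frac\sigma\alpha,\ \alpha\gamma\tau\Big\},\qquad
\eta=1-\frac{\alpha_0}\alpha .
\]

\begin{theorem}\label{t2}
For all $\gamma,\sigma,\tau\in(0,1]$, $\beta>0$ and $\alpha>\alpha_0$,
\begin{equation}\label{two}
\min\Big\{\frac\eps{10},\ \eta\Big\}\ \le\ 1-\rho_*(\alpha,\beta)\ \le\
\min\Big\{\gamma,\ \frac\sigma\alpha,\ 6\alpha\gamma\tau,\ 8\eta\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
For $a\in[0,1-\gamma]$ we have $\theta a/2\le\varphi_{-1}(a)\le\alpha_0$, and so
\begin{equation}\label{ta}
\theta a<2\alpha .
\end{equation}
Let $\mu$ be an eigenvalue of $\G$. Then $|\mu|<1$ by Theorem \ref{t1}. If
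$|\mu|^2\le1-\gamma$, then $|\mu|\le1-\gamma/2$. To prove the left inequality in
\eqref{two} we may therefore assume $|\mu|^2>1-\gamma$, so that Proposition \ref{red}
applies. There are three cases.

\medskip\noindent{\it Case I: $\mu=-r$ with $0<r<1$.} Here
\[
\varphi_{-r}(a)=\frac{r/(1+r)+\theta a}{r+a}\le\frac{\frac12+\theta a}{r(1+a)}
\le\frac{\alpha_0}r .
\]
Now \eqref{sc} gives $1\le\alpha_0/(\alpha r)$, that is, $|\mu|\le1-\eta$.

\medskip\noindent{\it Case II: $\mu>0$.} Then $0<\lambda<\gamma$. We claim that
\begin{equation}\label{real}
\frac\lambda{1-\lambda}\ge
\min\Big\{\frac\sigma{\alpha(1+2\sigma)},\ \alpha\tau(\gamma-\lambda)\Big\}.
\end{equation}
The left-hand side is $1/\xi$. Suppose that it is smaller than the first term of the
minimum, which means that $(\sigma/\alpha)(\xi-2\alpha)>1$. By \eqref{ta} and
$\gamma-\lambda\le\mu-a_j\le1$, we have
$\xi-2\alpha\le\varphi_\mu(a_j)\le\xi/(\gamma-\lambda)$. Consequently
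\[
0\prec M_\mu-I\preceq\frac\xi{\alpha(\gamma-\lambda)}I .
\]
Hence $z\ne0$ in \eqref{yz}, and
\[
\|z\|^2\ge z^*D_3z=\xi^2z^*\bar C(M_\mu-I)^{-1}\bar C^\top z
\ge\xi\alpha(\gamma-\lambda)\tau\|z\|^2 .
\]
This proves \eqref{real}. If $\lambda<\eps/10$, the left-hand side of \eqref{real} would
be less than $\eps/9$ and the right-hand side at least $\eps/3$. Thus $\mu\le1-\eps/10$.

\medskip\noindent{\it Case III: $\mu$ is not real.} Put
\begin{equation}\label{uw}
\nu=1/\xi,\qquad u=2\re\nu,\qquad w=|\nu|^2 .
\end{equation}
Then $|\mu|^{-2}=|1+\nu|^2=1+u+w$, and $u>0$ by Proposition \ref{red}. With
$g_j=1-a_j\ge\gamma$, multiplication of \eqref{sc} by $\nu^2$ gives
\begin{equation}\label{nu}
\nu^2+c=\sum_jp_j\frac{\nu(1+\nu)(1-\theta a_j\nu)}{g_j-a_j\nu}.
\end{equation}
Let $X_j=g_j(1+u)-a_jw$. From $\im\nu^2=u\im\nu$ and $\im\nu^3=(u^2-w)\im\nu$ we obtain
\begin{align*}
\im\big[\nu(1+\nu)(g_j-a_j\bar\nu)\big]&=X_j\im\nu,\\
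\im\big[\nu^2(1+\nu)(g_j-a_j\bar\nu)\big]&=(uX_j-w)\im\nu .
\end{align*}
Also $0<|g_j-a_j\nu|^2=g_j-a_jX_j$. The imaginary part of \eqref{nu} thus yields
\begin{equation}\label{u}
u=\sum_jp_j\frac{X_j(1-\theta a_ju)+\theta a_jw}{g_j-a_jX_j}.
\end{equation}
We claim that $u+w\ge\eps/4$. This is clear if $w>\gamma/2$ or $u>1/(4\alpha)$.
Otherwise $X_j\ge g_j/2$, and $\theta a_ju\le\frac12$ by \eqref{ta}. Every fraction in
\eqref{u} is then at least $\frac14$, so $u\ge\sigma/(4\alpha)\ge\eps/4$. Since
$\eps\le1$, we conclude that $|\mu|\le(1+\eps/4)^{-1/2}\le1-\eps/10$.

\medskip
It remains to prove the right inequality in \eqref{two}. Every eigenvalue $\lambda$ in
Example \ref{ex} satisfies $|\lambda-1|\le\rho_*<1$. Hence both $|\lambda|$ and
$|2-\lambda|$ are at least $1-\rho_*$. The eigenvalue $\gamma$ and the factorization
$q_{1,\sigma}(\lambda)=(\lambda-1)(\lambda-\sigma/\alpha)$ give the first two bounds.
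Summing over the roots $\lambda_i$ of $\chi$ and using $\alpha>\frac12$, we get the third:
\[
\frac3{1-\rho_*}\ge\sum_i\frac1{\lambda_i}=-\frac{\chi'(0)}{\chi(0)}
=\frac{(1-\tau)/\alpha+\tau(1+2\gamma)}{\gamma\tau}\ge\frac1{2\alpha\gamma\tau}.
\]
For the fourth, take $a=0$ if $\alpha_0=\frac12$, and $a=1-\gamma$ otherwise. In the
latter case $\theta>\frac12$, and hence $\theta\ge\alpha_0$. In both cases
$\varphi_{-1}(a)=\alpha_0$ and $\theta a\ge\alpha_0a$. The polynomial $q=q_{1-a,1}$
satisfies
\[
q(2)=2(1+a)\eta\le4\eta,\qquad
q'(2)=q(2)+1-a+\frac{\theta a}\alpha\ge q(2)+1-a\eta\ge1 .
\]
Summing $1/(2-\lambda_i)$ over its two roots gives
$2/(1-\rho_*)\ge q'(2)/q(2)\ge1/(4\eta)$.
\end{proof}

In particular, under \eqref{H} and for $\alpha>\alpha_0$, every real or complex
eigenvalue of $\Ph^{-1}\K$ satisfies $|\lambda-1|\le1-\min\{\eps/10,\eta\}$. Unlike the
bounds of \cite[Theorem 4]{AKS}, this one can be evaluated from
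$\gamma,\sigma,\tau,\alpha,\beta$ alone. The two sides of \eqref{two} differ by a factor
of at most $60$, and $\beta$ enters them only through $\alpha_0$.

\section{Choice of the parameters}\label{s4}

The terms $\sigma/\alpha$ and $\alpha\gamma\tau$ in \eqref{two} move in opposite
directions as $\alpha$ grows. Balancing them leads to
\[
\alpha_*=\max\Big\{1,\sqrt{\frac\sigma{\gamma\tau}}\Big\}
=\max\Big\{1,\sqrt{\frac{\kappa_A\kappa_Q}{\kappa_S}}\Big\},\qquad
\delta=\min\{\gamma,\ \sigma,\ \sqrt{\gamma\sigma\tau}\}.
\]

\begin{theorem}\label{t3}
Let $\rho_{\rm opt}=\inf_{\alpha,\beta>0}\rho_*(\alpha,\beta)$.

\noindent{\rm(i)} For all $\gamma,\sigma,\tau\in(0,1]$,
\[
\frac\delta{10}\le1-\rho_*(\alpha_*,1)\le1-\rho_{\rm opt}\le\sqrt6\,\delta .
\]
{\rm(ii)} Along any sequence of triples with
$\sqrt{\gamma\sigma\tau}=o(\min\{\gamma,\sigma,\tau\})$,
\[
1-\rho_*(\alpha_*,1)\ \sim\ 1-\rho_{\rm opt}\ \sim\ \sqrt{\gamma\sigma\tau}
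=\frac1{\sqrt{\kappa_A\kappa_S\kappa_Q}},
\]
where $\sim$ means that the ratio tends to one. Along such a sequence, any parameters
with $1-\rho_*(\alpha,\beta)\sim\sqrt{\gamma\sigma\tau}$ satisfy $\alpha\sim\alpha_*$.
\end{theorem}

\begin{proof}
(i) For $\beta=1$ we have $\alpha_0\le\frac34$, so $\eta\ge\frac14$ at $\alpha=\alpha_*$.
Considering $\sigma\ge\gamma\tau$ and $\sigma<\gamma\tau$ separately shows that
$\eps=\delta$ there. The first inequality follows from \eqref{two}. For the last one we
need only consider $\alpha>\alpha_0\ge\frac12$. Then $\sigma/\alpha<2\sigma$ and
$\min\{\sigma/\alpha,6\alpha\gamma\tau\}\le\sqrt{6\gamma\sigma\tau}$, and \eqref{two}
applies again.

(ii) From some point on, $\delta=\sqrt{\gamma\sigma\tau}$ and
$\sigma/\alpha_*=\alpha_*\gamma\tau=\delta$. We have
$\gamma=(\delta/\sigma)(\delta/\tau)\to0$, likewise $\sigma,\tau\to0$, and
$\alpha_*=\sigma/\delta\to\infty$. All $o(1)$ terms below are uniform in the problem and
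in the parameters considered.

We first bound $1-\rho_*$ from above. Take any $\alpha=t\alpha_*$ and $\beta$ with
$1-\rho_*(\alpha,\beta)\ge\delta/10$. Then $\alpha>\alpha_0$, and \eqref{two} forces
$\frac1{60}\le t\le10$. Fix $L>1$ and put $\lambda_0=L\alpha\gamma\tau=Lt\delta$. Both
$\lambda_0$ and $\alpha\lambda_0=Lt^2\sigma$ tend to zero. By \eqref{ta},
\[
\alpha q_{\gamma,1}(\lambda_0)\ge1-\lambda_0(\alpha\gamma+1+2\alpha)=1-o(1).
\]
Hence $\chi(\lambda_0)\ge\gamma\tau\big(L(1-o(1))-1\big)$, which is eventually positive.
Since $\chi(0)<0$, Example \ref{ex} has an eigenvalue in $(0,\lambda_0)$. Together with
\eqref{two}, this gives
\[
1-\rho_*(\alpha,\beta)\le\delta\min\{Lt,1/t\}.
\]
As $L>1$ is arbitrary, $1-\rho_{\rm opt}\le(1+o(1))\delta$, and
$1-\rho_*(\alpha,\beta)\sim\delta$ requires $t\to1$.

Now let $\alpha=\alpha_*$ and $\beta=1$. We show that $1-|\mu|\ge(1-o(1))\delta$ for every
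eigenvalue $\mu$ of $\G$, following the cases in the proof of Theorem \ref{t2}. The claim
holds if $|\mu|^2\le1-\gamma$, because $\delta=o(\gamma)$. It holds in Case I because
$\eta\ge\frac14$. In Case II, either $\lambda>\delta$ or \eqref{real} gives
$\lambda\ge(1-o(1))\delta$.

In Case III, with the notation \eqref{uw}, it suffices to prove $u+w\ge(2-o(1))\delta$.
So assume $u+w\le2\delta$. Since $\beta=1$, we have
$\bar{\mathcal P}=\bar\K+\mathcal N$ with $\mathcal N=\diag(D_1,D_2,D_3)\succeq0$. An
eigenvector $v=(x;y;z)$, normalized by $\|y\|=1$, satisfies
\begin{equation}\label{N}
\bar\K v=\nu\mathcal Nv .
\end{equation}
As in \cite{BS}, we use a sign change that symmetrizes the matrix. For
$J=\diag(I,-I,I)$, both $J\bar\K$ and $J\mathcal N$ are symmetric. Since $\nu$ is not
real, $v^*J\mathcal Nv=0$, that is,
\begin{equation}\label{equi}
x^*D_1x+z^*D_3z=y^*D_2y\in[1-1/\alpha,\,1].
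\end{equation}
Thus $v^*\mathcal Nv\le2$, and $x^*\bar Ax=\re(v^*\bar\K v)\le u$. It follows that
$\|x\|^2\le u/\gamma=o(1)$, and then \eqref{equi} gives $\|z\|^2\ge1-o(1)$.

The second row of \eqref{N} implies $\sqrt\tau\,\|z\|\le\|x\|/\sqrt\alpha+\sqrt w$. Since
$w=o(\tau)$,
\[
\gamma\|x\|^2\ge(1-o(1))\alpha\gamma\tau=(1-o(1))\delta .
\]
The first row of \eqref{N}, with $u>0$ and $\bar AD_1\succeq0$, implies
\[
\delta\le\|\bar B^\top y\|^2=\|\bar Ax-\nu D_1x\|^2\le\|\bar Ax\|^2+w\|x\|^2 .
\]
Finally, $(\bar A-\gamma I)(I-\bar A)\succeq0$ and $w=o(\gamma)$. Therefore
\[
(1+\gamma)u\ge(1+\gamma)x^*\bar Ax\ge\|\bar Ax\|^2+\gamma\|x\|^2
\ge\delta+(\gamma-w)\|x\|^2\ge(2-o(1))\delta .
\]
Since $\gamma\to0$, the proof is complete.
\end{proof}

The case $\gamma=\sigma=1$ explains the square root. With $\mu=1-\lambda$ and
$\omega=1-1/\alpha$, the cubic of Example \ref{ex} then becomes
\[
\chi(\lambda)=-\mu\big(\mu^2-(1-\tau)(1+\omega)\mu+(1-\tau)\omega\big).
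\]
The quadratic factor is the characteristic polynomial of Nesterov's accelerated gradient
method \cite{Ne}, with unit step and momentum $\omega$, in a direction of curvature
$\tau$. Thus $\alpha$ acts as a momentum parameter for the last Schur complement.

\section{Error estimates for the iteration and for GMRES}\label{s5}

The matrix $\G$ is in general not normal, so its spectrum alone controls neither a finite
number of steps nor GMRES. We now prove a norm estimate with a rate of the same order
$\eps$. Symmetry and linearity of $A$ are not needed. It is enough that
$A:\mathbb R^n\to\mathbb R^n$ satisfies
\begin{equation}\label{con}
\|x-x'-\hat A^{-1}(A(x)-A(x'))\|_{\hat A}\le(1-\gamma)\|x-x'\|_{\hat A}
\qquad(x,x'\in\mathbb R^n).
\end{equation}
The first condition in \eqref{H} implies \eqref{con}. For nonlinear $A$, the term $Ax$ in
\eqref{sys} and \eqref{it} is read as $A(x)$. The proof starts from an energy of the type
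used for primal--dual methods (cf.\ \cite{SCKR}) and adds a small cross term, a device
from the theory of hypocoercivity \cite{V}.

\begin{theorem}\label{t4}
Let $\beta=1$ and $\alpha\ge1$. Assume \eqref{con} and the last two conditions in
\eqref{H}. Then \eqref{sys} has a unique solution $\mathbf x_*$, and the iterates
\eqref{it} satisfy
\[
\|\mathbf x^{(k)}-\mathbf x_*\|_\D^2\le
6\Big(1+\frac\eps5\Big)^{-k}\|\mathbf x^{(0)}-\mathbf x_*\|_\D^2 .
\]
If $A$ is a matrix, the residuals of full GMRES, with right preconditioner $\Ph$ and the
inner product defined by $\D^{-1}$, satisfy
\[
\|\mathbf r^{(k)}\|_{\D^{-1}}^2\le
6\Big(1+\frac\eps5\Big)^{-k}\|\mathbf r^{(0)}\|_{\D^{-1}}^2 .
\]
For $\alpha=\alpha_*$, both bounds hold with $\eps=\delta$.
\end{theorem}

\begin{proof}
Consider two sequences generated by \eqref{it}, and let $e_k$ be their difference at step
$k$, multiplied by $\D^{1/2}$. Write $e_k=(x;y;z)$, $e_{k+1}=(x_+;y_+;z_+)$,
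$\Delta y=y_+-y$ and $\Delta z=z_+-z$. By \eqref{bar} and \eqref{con}, the three block
rows of the iteration give
\begin{equation}\label{rows}
\|x_++\bar B^\top y_+\|\le(1-\gamma)\|x\|,\qquad
D_2\Delta y=\bar Bx_++\bar C^\top z_+,\qquad D_3\Delta z=-\bar Cy_+ .
\end{equation}
Here $0\preceq D_2,D_3\preceq I$. Define
\[
\Phi=(1-\gamma)^2\|x\|^2+\|y\|_{D_2}^2+\|z\|_{D_3}^2,\qquad
\Psi=(D_2y)^\top FD_3z,
\]
where $F=\bar C^\top(\bar C\bar C^\top)^{-1}$. Then $\|F\|\le\tau^{-1/2}$, $\bar CF=I$,
and $F\bar C$ is an orthogonal projector. A subscript $+$ denotes evaluation at $e_{k+1}$.

The last two relations in \eqref{rows} imply
$y_+^\top D_2\Delta y+z_+^\top D_3\Delta z=y_+^\top\bar Bx_+$. Insert this in the square
of the first relation, and use
$2y_+^\top D_2\Delta y=\|y_+\|_{D_2}^2-\|y\|_{D_2}^2+\|\Delta y\|_{D_2}^2$ and its
analogue for $z$. We obtain
\begin{equation}\label{en}
\|x_+\|^2+\|\bar B^\top y_+\|^2+\|y_+\|_{D_2}^2+\|z_+\|_{D_3}^2
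+\|\Delta y\|_{D_2}^2\le\Phi .
\end{equation}
In particular,
\begin{equation}\label{dPhi}
\Phi-\Phi_+\ge\gamma\|x_+\|^2+\frac\sigma\alpha\|y_+\|^2+\|\Delta y\|_{D_2}^2 .
\end{equation}
The missing term in $z_+$ is supplied by $\Psi$. By \eqref{rows},
\begin{align*}
\Psi_+-\Psi&=(D_2\Delta y)^\top FD_3z_++(D_2y)^\top FD_3\Delta z\\
&=\|z_+\|_{D_3}^2+(\bar Bx_+)^\top FD_3z_+-(D_2y)^\top F\bar Cy_+ .
\end{align*}
The second term on the last line has modulus at most
$(\alpha\tau)^{-1/2}\|x_+\|\,\|z_+\|_{D_3}$, and the third at most
$(\|y_+\|+\|\Delta y\|_{D_2})\|y_+\|$. Hence
\begin{equation}\label{dPsi}
\Psi_+-\Psi\ge\frac12\|z_+\|_{D_3}^2-\frac{\|x_+\|^2}{2\alpha\tau}
-\frac32\|y_+\|^2-\frac12\|\Delta y\|_{D_2}^2 .
\end{equation}

Let $V=\Phi-\frac\eps2\Psi$. We have $|\Psi|\le\Phi/(2\sqrt\tau)$ and
$\eps^2\le(\sigma/\alpha)(\alpha\gamma\tau)\le\tau$, so $\frac34\Phi\le V\le\frac54\Phi$.
From \eqref{dPhi}, \eqref{dPsi} and the definition of $\eps$,
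\[
V-V_+\ge\frac{3\gamma}4\|x_+\|^2+\frac\eps4\|y_+\|^2+\frac\eps4\|z_+\|_{D_3}^2
\ge\frac\eps4\Phi_+\ge\frac\eps5V_+ .
\]
Since $\Phi(e_0)\le\|e_0\|^2$, it follows that
$\Phi(e_k)\le\frac53(1+\eps/5)^{-k}\|e_0\|^2$.

To return to the Euclidean norm, note that
\[
\|y_+\|^2=\|y_+\|_{D_2}^2+\|\bar B^\top y_+\|^2,\qquad
\|z_+\|^2=\|z_+\|_{D_3}^2+\|\bar C^\top z_+\|^2,
\]
and that $\|\bar C^\top z_+\|^2\le2\|\Delta y\|_{D_2}^2+2\|x_+\|^2$ by \eqref{rows}. Thus
\eqref{en} gives $\|e_{k+1}\|^2\le3\Phi(e_k)$. Consequently, for $k\ge1$,
\begin{equation}\label{fin}
\|e_k\|^2\le5(1+\eps/5)^{1-k}\|e_0\|^2\le6(1+\eps/5)^{-k}\|e_0\|^2 .
\end{equation}
Some power of the iteration map is therefore a contraction, so the map has exactly one
fixed point. Its fixed points are the solutions of \eqref{sys}. Taking one of the two
sequences constant and equal to $\mathbf x_*$ proves the first estimate.

If $A$ is a matrix, the transpose of $I-\bar\K\bar{\mathcal P}^{-1}$ is the scaled
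iteration matrix for the data $(A^\top,-B,-C)$, which satisfy the same hypotheses. By
\eqref{fin}, $\|(I-\bar\K\bar{\mathcal P}^{-1})^k\|^2\le6(1+\eps/5)^{-k}$. The second
estimate follows by comparing the GMRES residual polynomial with $(1-\lambda)^k$.
\end{proof}

With $\alpha=\alpha_*$ and $\beta=1$, a reduction of the error or the GMRES residual by a
factor $\zeta\le\frac12$ in these norms thus takes
\[
O\big((\kappa_A+\kappa_S+\sqrt{\kappa_A\kappa_S\kappa_Q})\log(1/\zeta)\big)
\]
steps, with an absolute constant. By Theorem \ref{t3}, no choice of $\alpha$ and $\beta$
improves the order of the worst-case asymptotic rate of \eqref{it}.

\section{Conclusions and open questions}\label{s6}

Under the scaling \eqref{H}, the inexact block LU iteration converges exactly when
$\alpha$ exceeds an explicit threshold. Its worst-case rate is determined, up to an
absolute constant, by four scalar quantities. The choice $\beta=1$,
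$\alpha=\max\{1,\sqrt{\kappa_A\kappa_Q/\kappa_S}\}$ is always optimal in order, and it is
asymptotically optimal in the regime of Theorem \ref{t3}(ii). These are worst-case
statements, and we have not carried out numerical experiments. We leave the following
questions open.
\begin{itemize}
\item We optimized over $\alpha$ and $\beta$ only. How much can be gained from scalings of
$\hat A$ and $\hat Q$ other than \eqref{H}?
\item For GMRES we proved an upper bound. Is $\alpha_*$ also optimal in order for GMRES?
\item The approximations here are fixed matrices. Does a similar rate hold when they vary
from step to step, as with inner iterations in flexible GMRES?
\end{itemize}

\end{document}
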